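# ON THE COST OF MANY PROCESSORS IN PARTIALLY ASYNCHRONOUS MINIMIZATION FROM LOCAL GRADIENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tseng's analysis of the partially asynchronous gradient projection algorithm requires a stepsize that shrinks like $1/(B\sqrt n)$, where $n$ is the number of processors and $B$ bounds the delays. We ask whether a different algorithm can avoid the resulting slowdown. We consider all *local* algorithms, in which each processor updates its block by an arbitrary rule from the partial gradients it has observed, with no common clock and no other information. The problem is to halve the optimality gap of a smooth, strongly convex function with condition number $\kappa$ over a product of balls, each of dimension at least $C\log^4 n$.

If $B\ge15$ and $C\log^2n\le\kappa\le\sqrt n/B$, then every deterministic local algorithm needs $\Omega(\kappa B\sqrt n/\log^6n)$ sweeps in the worst case. Gradient projection needs $O(\kappa B\sqrt n)$, so it is optimal in this class and range up to logarithms. In the same range, randomized local algorithms need $\Omega(B\sqrt n/\log^6n)$ sweeps when the delays may depend on past iterates. For fixed $B\ge15$, the best time bound valid for all $n$ is $\exp(\Theta(\sqrt\kappa))$ in both settings, compared with $O(\sqrt\kappa)$ when there is a common clock.

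**KEY WORDS.** Partial asynchronism, gradient projection, oracle complexity, lower bounds, uncoupled algorithms.

## 1. Introduction

Consider minimizing a smooth convex function $f$ over a product $\mathcal X=\mathcal X_1\times\cdots\times\mathcal X_n$ of closed convex sets, with processor $i$ in charge of the block $x_i$. In the partially asynchronous model of Bertsekas and Tsitsiklis [BeT89], the processors work at unknown, varying speeds and evaluate their partial gradients at outdated points. An integer $B$ bounds both the delays and the time between updates.

The basic method in this model is gradient projection. Tseng [Tse91] proved that it converges linearly under a local error bound and a separation condition, both of which hold when $f$ is strongly convex. His descent estimate calls for a stepsize of order at most $1/(LB\sqrt n)$, where $L$ is the Lipschitz constant of $\nabla f$, and he singled out the smallness of the steps as a weakness of the result. The same order appears in later work [ZYD17]; see also [FeJ23]. For condition number $\kappa$, this stepsize gives a bound of order $\kappa B\sqrt n$ on the number of sweeps needed to halve the error, a sweep being a period in which every processor updates. A synchronous accelerated method needs $O(\sqrt\kappa)$ iterations, whatever the value of $n$.

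Known lower bounds do not account for this difference. For a fixed delay $B$, Arjevani, Shamir and Srebro [ASS20] obtain the order $B\sqrt\kappa$, which is attained by waiting out each delay (see also [GRAB26]). The bounds in [HFY18], [WWS18] and [TyR23] also concern models in which the processors can coordinate. Cheung, Cole and Tao [CCT21] identify a square-root limit on useful parallelism, but for one particular method, stochastic coordinate descent. These results leave open whether momentum, adaptive stepsizes, or signals hidden in the iterates could remove the dependence on $n$.

In this paper we show that they cannot, as long as each processor learns about the others only through its own partial gradient. We call such algorithms local. This restriction is in the spirit of the uncoupled dynamics of [HaM03], and it is natural when gradients are measured, as in the routing problem of [TsB86]. We assume no linearity, continuity or stationarity of the update rules. They may use unlimited memory and may differ between processors.

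Our main result is that, for $B\ge15$, blocks of dimension at least $C\log^4n$, and $C\log^2n\le\kappa\le\sqrt n/B$, no deterministic local algorithm improves on the order $\kappa B\sqrt n$ by more than a factor $O(\log^6n)$. For randomized algorithms, with delays that may depend on past iterates, we prove the same bound without the factor $\kappa$. Our bounds also show that, for fixed $B\ge15$, any guarantee independent of $n$ must be exponential in $\sqrt\kappa$.

The proofs turn the algorithm's own motion against it. While some processors are moving, a choice of delays can lead another processor to evaluate its gradient at a point that the true iterates never approach. We arrange $f$ so that the gradient there conceals the next direction of descent. Every processor then sees what looks like a separable problem, and so it receives no signal from the others. By varying the speeds, we ensure that there is motion whenever concealment is needed.

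Several ingredients are borrowed. Chains of hidden directions go back to [NeY83], and we use a version with random directions and flat pieces, as in [WoS16]. Smoothed maxima of affine functions are used for lower bounds in [GuN15]. Shifting executions without changing local observations is the method of [LuL84]. Lemma 4.1 rests on the optimal design argument of Kiefer and Wolfowitz [KiW60].

Section 2 describes the model and states the results. Section 3 proves the randomized bound, which is simpler and introduces the construction. Section 4 proves the main result, and Section 5 discusses extensions and limitations. Sections 6 and 7 contain the proofs of a matrix lemma and of the upper bounds.

## 2. Algorithm Description and Complexity Results

Norms are Euclidean and logarithms are natural. Let $\mathcal F(\mu,L)$ be the class of $\mu$-strongly convex functions with $L$-Lipschitz gradient. Put $\kappa=L/\mu$ and $f^*=\min_{\mathcal X}f$.

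A *schedule* consists of sets $T^i\subseteq\{0,1,\dots\}$ of update times and nonnegative integers $\tau^i_j(t)$. At time $t\in T^i$, processor $i$ observes $\nabla_if(x^i(t))$, where

$$x^i(t)=\big(x_1(\tau^i_1(t)),\dots,x_n(\tau^i_n(t))\big).$$

All schedules satisfy the following condition from [BeT89], [Tse91].

**Partial Asynchronism Assumption.**

(a) Each $T^i$ meets every set of $B$ consecutive times.

(b) $t-B<\tau^i_j(t)\le t$ for all $i$, $j$ and $t\in T^i$.

We divide time into consecutive *sweeps*, each ending as soon as every processor has updated within it. A sweep lasts at most $B$ time units. A schedule is *regular* if each $T^i$ meets every set of 15 consecutive times and $\tau^i_i(t)=t$. Our lower bounds use only regular schedules.

**Definition.** A *local algorithm* is a family of Borel maps $F_{i,k}$ with values in $\mathcal X_i$. Number the updates of processor $i$ by $k=0,1,\dots$, and let $g_i(k)$ be its observation at update $k$. If that update takes place at time $t$, then

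$$x_i(t+1)=F_{i,k}\big(g_i(0),\dots,g_i(k);\omega\big).$$

For $t\notin T^i$ we have $x_i(t+1)=x_i(t)$. Here $\omega$ is a random seed, which the processors may share. The algorithm is *deterministic* if it does not use $\omega$. The maps may depend on $n,B,\mu,L,\mathcal X$ and $x(0)$.

An example is gradient projection, in which $[\cdot]_i^+$ denotes projection onto $\mathcal X_i$:

$$x_i(t+1)=[x_i(t)-\gamma\nabla_if(x^i(t))]^+_i,\qquad t\in T^i.\tag{2.1}$$

We first record two upper bounds, proved in Section 7. Part (a) makes the rate in [Tse91] explicit for strongly convex functions.

**Proposition 2.1.** Let $f\in\mathcal F(\mu,L)$, and consider any schedule.

(a) If $\gamma=1/(4LB\sqrt n)$, then, once $k$ sweeps are complete, the iterates of (2.1) satisfy

$$f(x(t))-f^*\le\Big(1-\frac1{12\kappa B\sqrt n}\Big)^k\big(f(x(0))-f^*\big).$$

(b) There is a deterministic local algorithm, independent of $f$ and of the schedule, that halves the gap $f(x(0))-f^*$ by time $B(2B^2)^{\lceil3\sqrt\kappa\rceil}$.

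The lower bounds concern the following setting, in which $c>0$ is a sufficiently small absolute constant.

**Assumption A.**

(a) $n\ge2$ and $B\ge15$.

(b) Each $\mathcal X_i$ is the unit ball of $\mathbb R^d$, where $d\ge c^{-1}\log^4n$, and $x(0)=0$.

(c) The horizon $H$ is a positive integer with $H\le c\,e^{c\sqrt\kappa}$ and $H\le cn/\log^6n$.

We say that a run *stalls* if

$$f(x(t))-f^*>\tfrac12\big(f(x(0))-f^*\big),\qquad t=0,1,\dots,H.$$

Our main result is the following.

**Proposition 2.2.** Let Assumption A hold, and let $H\le c\,\kappa B\sqrt n/\log^6n$. For every deterministic local algorithm there are an $f\in\mathcal F(\mu,L)$ and a regular schedule for which the run stalls.

**Proposition 2.3.** Let Assumption A hold, and let $H\le c\,B\sqrt n/\log^6n$. For every randomized local algorithm there are an $f\in\mathcal F(\mu,L)$, sets $T^i$, and a rule determining the delays at time $t$ from $x(0),\dots,x(t)$, all chosen independently of the seed, such that the schedule is regular and the run stalls with probability at least $9/10$.

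A regular schedule completes at least $\lfloor H/15\rfloor$ sweeps by time $H$. Also, $\kappa\ge c^{-2}\log^2n$ gives $e^{c\sqrt\kappa}\ge n$, while for fixed $\kappa$ and large $n$ only the exponential restriction on $H$ remains. The three propositions therefore give the following.

**Corollary 2.4.** Let Assumption A (a), (b) hold.

(a) If $c^{-2}\log^2n\le\kappa\le\sqrt n/B$, then the least worst-case number of sweeps in which a deterministic local algorithm halves the gap is $\Omega(\kappa B\sqrt n/\log^6n)$ and $O(\kappa B\sqrt n)$.

(b) Fix $B$, and consider the least time within which a local algorithm can guarantee to halve the gap. Its supremum over $n$ is $\exp(\Theta(\sqrt\kappa))$ as $\kappa\to\infty$. This holds for deterministic algorithms, and also for randomized ones required to succeed with probability $1/2$ against delays that depend on past iterates.

## 3. Lower Bound Proof for the Randomized Case

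The construction up to Lemma 3.3 serves for both lower bounds. By scaling, we take $\mu=1$ and $L=\kappa$. We write $\beta=B-1$ and set $x(t)=x(0)$ for $t<0$.

Let $\ell_r=2^{r-1}$ and $k_r=\ell_r-1$. *Stage* $r$ of a processor consists of its $\ell_r$ updates with $k_r\le k<k_{r+1}$. Let $R$ be the least integer with $k_{R+1}\ge H$, and put $J=R+1$. Every update before time $H$ lies in a stage $r\le R$, and $\ell_r\le H$ for these $r$.

Assumption A (c) gives $J\le2+\log_2H\le2c\sqrt\kappa$. By taking $c$ small, we may thus assume that

$$H\le n,\qquad J=O(\log n),\qquad n\text{ and }\kappa/J^2\text{ exceed any given absolute constant}.\tag{3.1}$$

Put $\epsilon=\sqrt J$ and $\delta=1/(50J^{3/2})$. Let $\psi$ be the convex function that vanishes on $(-\infty,\delta]$ and whose derivative rises linearly from $0$ to $\epsilon$ on $[\delta,2\delta]$ and equals $\epsilon$ thereafter. For $y\in\mathbb R^J$ define

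$$\varphi^r(y)=-\epsilon y_1+\sum_{l<r}\psi(y_l-y_{l+1}),\qquad\varphi=\varphi^J.$$

We call $\psi(y_l-y_{l+1})$ *link* $l$. The gradient of $\varphi$ has Lipschitz constant at most $4\epsilon/\delta=200J^2$.

Let $U_i$ be a $d\times J$ matrix with orthonormal columns $u_{i,1},\dots,u_{i,J}$. We write $w_i=U_i^\top x_i$ and $w=(w_1,\dots,w_n)$, and likewise $w(t)$ for the coordinates of $x(t)$. Our functions have the form

$$f(x)=\tfrac12\|x\|^2+\sum_{i=1}^n\varphi(w_i)+V(w).\tag{3.2}$$

Let $w^\circ\in\mathbb R^{nJ}$ have all entries equal to $J^{-1/2}$.

**Lemma 3.1.** Suppose that $V\ge0$, $V(0)=0$ and $V(w^\circ)\le n/10$. If $x\in\mathcal X$ has $w_{i,J}\le\delta/4$ for at least $3n/4$ indices $i$, then $f(x)-f^*>\frac12(f(0)-f^*)$.

**Proof.** Since $\psi(s)\ge\max\{0,\epsilon(s-2\delta)\}$, we have

$$\varphi(y)\ge-\epsilon y_l-2\epsilon\delta(J-1),\qquad l=1,\dots,J.$$

Taking $l=J$ gives $\varphi(w_i)\ge-1/25$ for the indicated indices. Averaging over $l$ gives $\varphi(w_i)\ge-\|x_i\|-1/25$ for every $i$. Hence $f(x)\ge-n/25-n/8>-n/5$.

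On the other hand, $f(0)=0$, and the feasible point with blocks $U_iw_i^\circ$ shows that $f^*\le-n/2+n/10=-2n/5$. Thus $f(x)>f^*/2$. ∎

For processor $i$ at a point $z\in\mathcal X_i$, call $z+U_i\nabla\varphi(U_i^\top z)$ the *plain answer*. In stage $r$, call $z+U_i\nabla\varphi^r(U_i^\top z)$ the *censored answer*. Let $\hat z_i(k)$, for $0\le k\le k_J$, be the point that processor $i$ holds after $k$ updates if it always receives the censored answer at its current point. This *censored run* does not involve any schedule.

**Lemma 3.2.** Let the $U_i$ be uniformly distributed and independent of each other and of $\omega$. With probability at least $1-1/n$,

$$|\langle u_{i,l},\hat z_i(k)\rangle|\le\delta/4\qquad\text{for all }i,\ l\le J,\ k\le k_l.\tag{3.3}$$

**Proof.** For $k\le k_l$, the point $\hat z_i(k)$ is determined by $\omega$ and $u_{i,1},\dots,u_{i,l-1}$. Given these, $u_{i,l}$ is uniform on the unit sphere of a subspace of dimension at least $d-J$. By the spherical cap bound [Bal97, Lemma 2.2], each inequality fails with probability at most $2\exp(-(d-J)\delta^2/32)$. This is at most $n^{-4}$, by Assumption A (b) and $\delta^{-2}=O(\log^3n)$. There are at most $n^3$ inequalities. ∎

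Suppose that (3.3) holds. In stage $r$ of the censored run, all links beyond $r$ then have zero gradient. Call an update in that stage *critical* if $w_{i,r}-w_{i,r+1}>\delta$ at the censored point. At a noncritical update, the plain and censored answers agree. At a critical one, they differ by the gradient of link $r$, whose norm is at most $\sqrt2\,\epsilon$.

Let $S_0=\{1,\dots,n\}$. For $r=1,\dots,R$, let $M_r$ consist of the members of $S_{r-1}$ that have a critical update in stage $r$. Call $r$ *busy* if $|M_r|\ge n/(8R)$. Put $S_r=S_{r-1}$ if $r$ is busy, and $S_r=S_{r-1}\setminus M_r$ otherwise. Then

$$|S_R|\ge7n/8.\tag{3.4}$$

Stage 1 is not busy, since $\hat z_i(0)=0$.

Next we define the update times. The *standard timetable* performs update $k$ at time $5k$, so that stage $r$ falls in the period

$$I_r=\{5k_r,\dots,5k_{r+1}-1\}.$$

For $r\ge2$, let $O_r=\{5k_r-2\ell_r,\dots,5k_{r+1}-1\}$, a set of $7\ell_r$ times. For $o\in O_r$, the *timetable* $(r,o)$ performs update $k$ at time $5k$ for $k\le k_{r-1}$, and update $k_r+s$ at time $o+s$ for $s\ge0$. Since

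$$\ell_{r-1}\le o-5k_{r-1}\le15\ell_{r-1},$$

we can fix the intervening updates so that all gaps lie between 1 and 15. Note that

$$\{t-o:o\in O_r\}\supseteq\{0,1,\dots,2\ell_r\}\qquad\text{for every }t\in I_r.\tag{3.5}$$

**Lemma 3.3.** Assume (3.3).

(a) If $i\in S_R$ follows the standard timetable, each of its critical updates occurs in a period $I_l$ with $l$ busy. If $r$ is busy and $i\in M_r$ follows a timetable $(r,o)$, the same holds for its critical updates in stages before $r$.

(b) Let $j\in M_r$ follow the timetable $(r,o)$, and let $k_r+s_j$ be its first critical update in stage $r$. Suppose that its successive points $z_j(k)$ equal $\hat z_j(k)$ for $k\le k_r+s_j$. Define

$$\zeta_j(s)=\max\{0,\langle u_{j,r},z_j(k_r+s)\rangle-\delta/4\}\quad(s\ge0),\qquad\zeta_j(s)=0\quad(s<0).$$

Then $\zeta_j(0)=0$, $\zeta_j(s_j)\ge\delta/2$, $1\le s_j<\ell_r$, and

$$|w_{j,r}(t)-w_{j,r}(t')|\ge|\zeta_j(t-o)-\zeta_j(t'-o)|\qquad\text{for all }t,t'.\tag{3.6}$$

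**Proof.** (a) The stage $l$ of such an update is busy, since otherwise $i$ would have been removed from $S_l$. The update occurs in $I_l$, except that under the timetable $(r,o)$ an update of stage $r-1$ may occur in $I_r$. In that case $r$ is busy by hypothesis.

(b) The first assertions follow from (3.3) and the definition of a critical update. For $t\le o$, the processor holds a point $\hat z_j(k)$ with $k\le k_r$. Hence $\max\{0,w_{j,r}(t)-\delta/4\}=\zeta_j(t-o)$ for all $t$, which gives (3.6). ∎

**Proof of Proposition 2.3.** We make the following random choices, independently of each other and of $\omega$.

- The $U_i$ are drawn as in Lemma 3.2.
- Each processor receives each label $r\in\{2,\dots,R\}$ with probability $1/(16R)$, and otherwise no label. With label $r$, processor $j$ follows the timetable $(r,o_j)$, where $o_j$ is uniform on $O_r$. Unlabelled processors follow the standard timetable.
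- For each pair $v=(i,l)$ with $l\le R$, the vector $\sigma^v\in\mathbb R^{nJ}$ is zero in block $i$ and has independent uniform signs elsewhere.

*The function.* Put $\theta=4\sqrt{\log n}$, $p_v(w)=\langle\sigma^v,w\rangle/\sqrt{nJ}$ and $\lambda_v(w)=\psi(w_{i,l}-w_{i,l+1})$. In (3.2) take

$$V(w)=\sum_v\psi(q_v(w)),\qquad q_v(w)=p_v(w)-\theta-\lambda_v(w)/\epsilon.$$

Then $V\ge0$ and $V(0)=0$. The function $(\lambda,p)\mapsto\lambda+\psi(p-\theta-\lambda/\epsilon)$ is convex, and it is nondecreasing in $\lambda$ because $\psi'\le\epsilon$. Hence $\sum_v\lambda_v+V$ is convex, and $f$ is 1-strongly convex.

Let $P$ be the matrix of the linear forms $p_v$. By [Ver18, Theorem 4.4.5], a matrix with at most $nJ$ rows and columns and independent centered entries bounded by 1 has norm $O(\sqrt{nJ})$ with probability at least $1-2e^{-nJ}$. Thus $\|P\|=O(1)$ with that probability. Let $D$ be the matrix of the differences $w_{i,l}-w_{i,l+1}$, so that $\|D\|\le2$. With $\psi'$ and the product $\circ$ acting entrywise,

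$$\nabla V=P^\top\psi'(q)-D^\top\big(\psi'(q)\circ\psi'(Dw)/\epsilon\big).$$

When $\|P\|=O(1)$, the map $q$ is $O(1)$-Lipschitz, so $\nabla V$ is Lipschitz with constant $O(\epsilon/\delta)=O(J^2)$. By (3.1), $f\in\mathcal F(1,\kappa)$.

*The delays.* Define the activity at time $t$, and a threshold, by

$$A(t)=\sum_j\ \max_{t-\beta\le\tau,\tau'\le t}\|w_j(\tau)-w_j(\tau')\|_\infty,\qquad A_0=8\theta\sqrt{nJ}.$$

If $A(t)<A_0$, all delays are zero. If $A(t)\ge A_0$ and processor $i$ updates in its stage $l$, put $v=(i,l)$. Processor $i$ then reads each block $j\ne i$ at the latest time $\tau\in[t-\beta,t]$ that maximizes $\langle\sigma^v_j,w_j(\tau)\rangle$, and reads its own block without delay. From time $H$ on, all delays are zero. This schedule is regular.

*An ideal run.* Consider the run in which an updating processor receives the plain answer if $A(t)<A_0$. If $A(t)\ge A_0$, it receives the plain answer with the link of its current stage deleted. This run does not depend on the signs. Condition on it, and form the points read under the rule above. We show that, with high probability, it agrees with the actual run up to time $H$.

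Let $y$ be a point that does not depend on $\sigma^v$ and has blocks of norm at most 1. Hoeffding's inequality gives $p_v(y)\le\theta$, except with probability $e^{-\theta^2/2}=n^{-8}$. This applies to $w^\circ$, to each $w(t)$, and to each point read using a pair $v'\ne v$. At these points, term $v$ of $V$ and its gradient vanish.

Now let $y$ be the point read at time $t$ using $v=(i,l)$ itself. Then $\sqrt{nJ}\,p_v(y)$ is the sum over $j\ne i$ of the independent variables $\max_\tau\langle\sigma^v_j,w_j(\tau)\rangle$, each bounded in absolute value by $\sqrt J$. For any $\tau,\tau'\in[t-\beta,t]$, the mean of the $j$-th variable is at least

$$\tfrac12\mathbb E\,|\langle\sigma^v_j,w_j(\tau)-w_j(\tau')\rangle|\ge\tfrac12\|w_j(\tau)-w_j(\tau')\|_\infty.$$

The sum therefore has mean at least $(A_0-2)/2$. Except with probability $n^{-8}$, we get $p_v(y)\ge3\theta-1\ge\theta+3$. Since $\lambda_v(y)/\epsilon\le2$, it follows that $\psi'(q_v(y))=\epsilon$. As $p_v$ does not involve block $i$, term $v$ of $V$ cancels exactly the gradient of link $l$ in that block.

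There are $O(n^4)$ exceptional events in all. Outside them, $V(w^\circ)=0$, and induction on $t$ shows that the actual and ideal runs agree up to time $H$.

*Most processors stay censored.* Condition now on $\omega$ and on matrices $U_i$ satisfying (3.3). Let $r$ be busy and $j\in M_r$. Let $a_j(s)\in[0,1]$ be the maximum minus the minimum of $\zeta_j$ on $[s-\beta,s]\cap(-\infty,s_j]$, or zero if this set is empty. It depends only on the censored run.

Put $b=\min\{\beta,\ell_r\}$. Within each residue class modulo $b$, the intervals $[s-b,s]$ with $1\le s\le2\ell_r$ form a chain covering $[0,s_j]$. Hence $\sum_{s=1}^{2\ell_r}a_j(s)\ge b\delta/2$. By (3.5), for $t\in I_r$ the sum

$$\sum_{j\in M_r\text{ with label }r}a_j(t-o_j)\tag{3.7}$$

has mean at least

$$\frac n{8R}\cdot\frac1{16R}\cdot\frac\delta{14}\min\{1,\beta/H\}.$$

This exceeds $2A_0$, because $A_0=O(\sqrt n\log n)$, $R^2/\delta=O(\log^{7/2}n)$ and $H\le cB\sqrt n/\log^6n$. By Hoeffding's inequality, except with probability $O(1/n)$, all the sums (3.7) with $t<H$ are at least $A_0$, and at most $n/8$ processors have labels. Assume this.

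Call an update *protected* if it belongs to an unlabelled member of $S_R$, or if it has number $k<k_r+s_j$ and belongs to some $j\in M_r$ with busy label $r$. We claim that, in the ideal run, every protected update before time $H$ receives the censored answer.

Suppose that this holds before time $t$. If $t$ lies in a busy period, then (3.6) and (3.7) give $A(t)\ge A_0$; only points generated by time $t$ enter this estimate. A protected update at time $t$ takes place at its censored point. If it is not critical, both possible answers equal the censored one. If it is critical, then $t$ lies in a busy period by Lemma 3.3 (a), so the link is deleted and the answer is again the censored one. This proves the claim.

By (3.4), at least $3n/4$ processors follow the censored run up to time $H$. By (3.3) with $l=J$ and Lemma 3.1, the run stalls. The total probability of the exceptional events is $O(1/n)\le1/10$. By averaging, we can fix the $U_i$, the timetables and the signs so that $f\in\mathcal F(1,\kappa)$ and the run stalls with probability at least $9/10$ over $\omega$. ∎

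## 4. Lower Bound Proof for the Deterministic Case

In Section 3 the delays had to overcome the fluctuations of $p_v$ along the true iterates, which are of order 1 up to logarithms. To gain the factor $\kappa$, we need linear forms that fluctuate only by about $1/\kappa$. We obtain them by dividing the processors into groups whose trajectories can reproduce one another through short linear combinations.

The next lemma supplies such groups, even when all processors use different rules. Its proof is in Section 6. We write $\preceq$ for the semidefinite order.

**Lemma 4.1.** Let $\rho>0$, let $q\ge2$ be an integer, and let $P$ be a set of at most $n$ indices. For each $j\in P$, let $\mathcal G_j$ be a finite nonempty list of positive semidefinite $H\times H$ matrices of trace at most $H$, with average $\bar\Gamma_j$. Then there are a subset $P'$ with

$$|P\setminus P'|\le32\,qH\log(qH)\log(1+n/\rho),$$

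a partition of $P'$ into $q$ possibly empty groups, choices $\Gamma_j\in\mathcal G_j$, and a positive definite matrix $Q$ such that:

(a) $\Gamma_j\preceq Q$ for all $j\in P'$;

(b) $Q\preceq\rho I+\sum_{j\in G\setminus\{i\}}\Gamma_j$ for every group $G$ and every index $i$;

(c) $Q\succeq\frac1{8q}\sum_{j\in P'}\bar\Gamma_j$.

We also need an interpolation lemma.

**Lemma 4.2.** Let $a,\lambda>0$, let $Y$ be a set of points, and let $(y_v,a_v)$ be finitely many pairs with $\|a_v\|\le a$. Suppose that

$$\langle a_v,y_v-y\rangle\ge2a^2/\lambda\tag{4.1}$$

whenever $y\in Y$ or $y=y_{v'}$ with $v'\ne v$. Then there is a convex function $V\ge0$, with $\lambda$-Lipschitz gradient of norm at most $a$, such that $V$ and $\nabla V$ vanish on $Y$ and $\nabla V(y_v)=a_v$ for all $v$.

**Proof.** Let

$$V_0(y)=\max\Big\{0,\ \max_v\big(\langle a_v,y-y_v\rangle+2a^2/\lambda\big)\Big\},\qquad V(y)=\min_{y'}\Big\{V_0(y')+\tfrac\lambda2\|y-y'\|^2\Big\}.$$

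The Moreau envelope $V$ is convex, has $\lambda$-Lipschitz gradient, and satisfies $0\le V\le V_0$. Moreover, $\nabla V(y)=g$ exactly when $g\in\partial V_0(y-g/\lambda)$. In particular, $\|\nabla V\|\le a$.

By (4.1), $V_0$ vanishes on $Y$, and hence so do $V$ and $\nabla V$. At $y_v-a_v/\lambda$, piece $v$ of $V_0$ is at least $a^2/\lambda$ and every other piece is at most $a^2/\lambda$. Thus $a_v$ is a subgradient there. ∎

**Proof of Proposition 2.2.** We first plan a run, and then construct a function that produces it.

We may assume $\kappa\le n$. Indeed, replacing a larger $\kappa$ by $n$ shrinks the function class and preserves (3.1) and the two polynomial bounds on $H$, which are all that we use about these parameters. Fix matrices $U_i$ satisfying (3.3), and set

$$\eta=\frac{512\epsilon}\kappa,\qquad\rho=\Big(\frac\eta{48}\Big)^2,\qquad N=\Big\lfloor\frac n{16R^2}\Big\rfloor,$$

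$$\Lambda=2\lceil160\log n\rceil,\qquad K=\lceil2\log_2n\rceil,\qquad q=\Lambda K.$$

*The planned run.* For the busy $r$, choose disjoint sets $P_r\subseteq M_r$ of size $N$. This can be done greedily, since $|M_r|\ge RN$. Put $P_0=S_R\setminus\bigcup_rP_r$. We call $P_0$ and the sets $P_r$ *pools*.

A member of $P_0$ is to follow the standard timetable and receive censored answers. A member of a busy pool $P_r$ is to follow some timetable $(r,o)$, receiving censored answers before stage $r$ and plain answers from then on. Its sequence of points does not depend on $o$, and it satisfies the hypothesis of Lemma 3.3 (b).

For each pool member $j$ and each timetable allowed to it, let $W_j$ be the $J\times H$ matrix with columns $w_j(0),\dots,w_j(H-1)$. Let $\mathcal G_j$ list the matrices $W_j^\top W_j$, one for each allowed timetable. Apply Lemma 4.1 to each pool. This yields subsets $P'_r$, their groups, their timetables, and matrices $Q_r$.

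Since $\rho\ge n^{-2}$, each pool loses $O(H\log^4n)$ members. By Assumption A (c), this is at most $N/2$. Every processor outside the sets $P'_r$ is to follow the standard timetable and receive plain answers throughout. This defines the planned iterates $x(0),\dots,x(H)$. By (3.4),

$$|P'_0|\ge7n/8-RN-N/2\ge3n/4.\tag{4.2}$$

Call $v=(i,t)$ a *concealment* if $t<H$, processor $i$ updates at time $t$, and its planned answer is not the plain one. The planned answer is then the plain answer plus $U_ie_v$, for some $e_v$ with $\|e_v\|\le\sqrt2\,\epsilon$. Processor $i$ belongs to a group, and $t$ lies in a busy period by Lemma 3.3 (a). There are at most $n^2$ concealments.

*Reproducing a time series.* Let $G$ be a group of $P'_r$, let $i$ be any processor, and let $h\in\mathbb R^H$ satisfy $hh^\top\preceq Q_r$. We claim that there is a vector $\pi\in\mathbb R^{nJ}$, supported on the blocks in $G\setminus\{i\}$, such that

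$$\|\pi\|\le1,\qquad|\langle\pi,w(s)\rangle-h(s)|\le\sqrt\rho\quad(0\le s<H).\tag{4.3}$$

To see this, stack the matrices $W_j$, $j\in G\setminus\{i\}$, into a matrix $W$. Put $Z=\rho I+W^\top W$, $y=Z^{-1}h$ and $\pi=Wy$. By Lemma 4.1 (b), $hh^\top\preceq Z$, so

$$\|\pi\|^2+\rho\|y\|^2=h^\top Z^{-1}h\le1.$$

Since $h-W^\top\pi=\rho y$, (4.3) follows.

*Motion in busy periods.* Fix a busy $r$. For $j\in P'_r$ and $1\le b\le\beta$, put

$$E_j(b)=\sum_{s=1}^{\ell_r}\big(\zeta_j(s)-\zeta_j(s-b)\big)^2,\qquad m_j=\frac1\beta\sum_{b=1}^\beta\zeta_j(s_j-b).$$

If $m_j\le\delta/4$, the terms with $s=s_j$ give $\beta^{-1}\sum_bE_j(b)\ge(\zeta_j(s_j)-m_j)^2\ge\delta^2/16$. If $m_j>\delta/4$, the identity

$$\beta m_j=\sum_{s=1}^{s_j-1}\big(\zeta_j(s)-\zeta_j(s-\beta)\big)$$

and the Cauchy–Schwarz inequality give $E_j(\beta)\ge\beta^2\delta^2/(16H)$. In either case,

$$E_j(\beta)+\frac1\beta\sum_bE_j(b)\ge\frac{\delta^2}{16}\min\{1,\beta^2/H\}.$$

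Summing over $j$, we find a delay $b_r\in\{1,\dots,\beta\}$ for which

$$\sum_{j\in P'_r}E_j(b_r)\ge\frac{N\delta^2}{64}\min\{1,\beta^2/H\}.$$

For $t\in I_r$ with $t<H$, put $t^-=\max\{t-b_r,0\}$. Let $\Delta_t\in\mathbb R^H$ have entry $1$ at $t$, entry $-1$ at $t^-$, and zeros elsewhere. Define $D_t=(\Delta_t^\top Q_r\Delta_t)^{1/2}$.

By (3.5) and (3.6), $\Delta_t^\top\bar\Gamma_j\Delta_t\ge E_j(b_r)/(7H)$. Lemma 4.1 (c) then gives, for an absolute constant $c_1>0$,

$$\frac{D_t^2}{\eta^2}\ge\frac{N\delta^2}{3584\,q\eta^2}\min\Big\{\frac1H,\frac{\beta^2}{H^2}\Big\}\ge\frac{c_1\,n\kappa^2}{J^6\log^2n}\min\Big\{\frac1H,\frac{B^2}{H^2}\Big\}\ge1.\tag{4.4}$$

In the last step, the first term of the minimum is handled by $\kappa\ge J^2$ and $H\le cn/\log^6n$. The second is handled by $H\le c\kappa B\sqrt n/\log^6n$.

Lemma 4.1 (b) gives $D_t^2\le2\rho+4n$, so $D_t/\eta<n^2$. Define the *class* of $t$ to be $\lfloor\log_2(D_t/\eta)\rfloor\in\{0,\dots,K-1\}$. Divide the $q$ groups of $P'_r$ among the classes, giving each class its own ordered list of $\Lambda$ groups.

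*The delays.* Assign to the concealments vectors $\xi^v\in\{-1,1\}^\Lambda$ such that

$$\sum_k\xi^v_k=0,\qquad|\langle\xi^v,\xi^{v'}\rangle|\le\Lambda/4\quad(v\ne v').\tag{4.5}$$

Such vectors exist. Choose their first halves at random, and let each second half be the negative of the first. By Hoeffding's inequality, a given pair violates (4.5) with probability at most $2e^{-\Lambda/64}\le2n^{-5}$, and there are fewer than $n^4/2$ pairs.

Let $v=(i,t)$ be a concealment with $t\in I_r$, and let $G_1,\dots,G_\Lambda$ be the groups of $P_r'$ assigned to the class of $t$. Processor $i$ reads the members of $G_k$ at time $t^-$ if $\xi^v_k=-1$, and reads all other blocks at time $t$. Replacing $\xi^v$ by $-\xi^v$ if necessary, we ensure that its own block is read at time $t$. Let $y_v$ be the point read, in the coordinates $w$.

All other updates have zero delays, so the schedule is regular. Put $Y=\{w(0),\dots,w(H-1)\}$. In every point of $Y$ and in every $y_v$, the members of any one group are read at a common time.

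*Separating the points read.* Fix $v=(i,t)$ as above. We construct a vector $a_v$ whose $i$-th block is $e_v$ and which satisfies (4.1).

First let $h=Q_r\Delta_t/D_t$. The Cauchy–Schwarz inequality gives $hh^\top\preceq Q_r$ and

$$h(t)-h(t^-)=D_t,\qquad|h(s)-h(s^-)|\le D_s\quad(s\in I_r,\ s<H).\tag{4.6}$$

Let $\pi_k$ satisfy (4.3) for this $h$ on $G_k\setminus\{i\}$, and put $p_v=\sum_k\xi^v_k\pi_k$. Then $\|p_v\|\le\sqrt\Lambda$, and block $i$ of $p_v$ is zero. If a point $y$ reads each $G_k$ at time $\tau_k$, then $\langle p_v,y\rangle$ is within $\Lambda\sqrt\rho$ of

$$\sum_k\xi^v_k\,h(\tau_k).\tag{4.7}$$

If $y\in Y$, or if $y$ comes from a concealment of another period or class, the $\tau_k$ are all equal and (4.7) is zero. If $y=y_{v'}$ comes from a time $s$ of the same period and class, then (4.7) equals

$$\tfrac12\langle\xi^v,\xi^{v'}\rangle\big(h(s)-h(s^-)\big).$$

For $v'=v$, this is $\Lambda D_t/2$. For $v'\ne v$, it is at most $\Lambda D_t/4$, by (4.5), (4.6) and $D_s\le2D_t$. Together with (4.4), this shows that

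$$\langle p_v,y_v-y\rangle\ge\Lambda\big(\eta/4-2\sqrt\rho\big)\tag{4.8}$$

for all $y\in Y$ and all $y=y_{v'}$ with $v'\ne v$.

Next let $\tilde h=W_i^\top e_v/(2\epsilon)$. Then $\tilde h\tilde h^\top\preceq W_i^\top W_i$. By Lemma 4.1 (a), we may apply (4.3) to $\tilde h$ within the group containing $i$, with $i$ omitted. Call the resulting vector $\tilde\pi$. Let $\tilde p_v$ equal $e_v$ in block $i$ and $-2\epsilon\tilde\pi$ elsewhere. Then $\|\tilde p_v\|\le3\epsilon$. Since the whole group is read at a common time,

$$|\langle\tilde p_v,y\rangle|\le2\epsilon\sqrt\rho\tag{4.9}$$

for all $y\in Y$ and all $y=y_{v'}$, including $y_v$.

Put $a_v=\tilde p_v+\epsilon\Lambda^{-1/2}p_v$. Its $i$-th block is $e_v$, and $\|a_v\|\le4\epsilon$. For the points $y$ in (4.8), the estimates (4.8) and (4.9) give

$$\langle a_v,y_v-y\rangle\ge\epsilon\sqrt\Lambda\big(\eta/4-6\sqrt\rho\big)\ge\epsilon\eta/8=64\epsilon^2/\kappa.$$

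This is (4.1) with $a=4\epsilon$ and $\lambda=\kappa/2$.

*The function.* Take $V$ from Lemma 4.2 and define $f$ by (3.2). This function is 1-strongly convex, and its gradient has Lipschitz constant at most $1+200J^2+\kappa/2\le\kappa$.

At an update before time $H$ that is not a concealment, the point read lies in $Y$, so the observation is the plain answer. At a concealment $v=(i,t)$, the observation is the plain answer plus $U_ie_v$. In both cases it is the planned answer. By induction on $t$, the actual run equals the planned run up to time $H$.

Finally, $V(0)=0$ since $0\in Y$, and $V(w^\circ)\le4\epsilon\sqrt n\le n/10$. The members of $P'_0$ follow the censored run. By (3.3), (4.2) and Lemma 3.1, the run stalls. ∎

## 5. Extensions

The lower bounds remain valid if each processor reports an estimate in $\mathcal X_i$, computed from its observations, that differs from its iterate. Along the censored run, such estimates do not depend on $u_{i,J}$. They can therefore be added to the points in Lemma 3.2 with $l=J$, and the proofs are otherwise unchanged.

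Locality cannot be dropped. With a common clock, the processors can hold each point for $3B$ time units and obtain exact gradients, so the accelerated method of Section 7 halves the gap in time $O(B\sqrt\kappa)$. Exchanging round numbers serves the same purpose [Awe85]. Our bounds thus measure the value of this timing information.

Several questions remain open.

- A factor $\kappa$, apart from logarithms, separates our bounds for randomized algorithms.
- We have not determined the deterministic complexity for $\kappa$ much larger than $\sqrt n/B$.
- The dependence on $B$ is sharp when counted in sweeps. In elapsed time, our upper and lower bounds differ by a further factor $B$.
- Our hard functions are not quadratic, and the proofs use the boundedness of $\mathcal X$. We make no claim for quadratic or unconstrained problems.

## 6. Proof of Lemma 4.1

Put $\alpha=1/(32q\log(qH))$, so that $\alpha\le1/(8q)$. For $S\subseteq P$ define

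$$\Phi(S)=\max\Big\{\log\det\Big(I+\rho^{-1}\sum_{j\in S}Y_j\Big):Y_j\in\operatorname{conv}\mathcal G_j\Big\}.$$

The trace bound and the arithmetic–geometric mean inequality give $0\le\Phi(S)\le H\log(1+n/\rho)$.

Choose $P'$ to minimize $\Phi(S)+\alpha|P\setminus S|$. Comparison with $S=P$ gives the asserted bound on $|P\setminus P'|$. Comparison with $S=P'\setminus\{j\}$ gives

$$\Phi(P')-\Phi(P'\setminus\{j\})\le\alpha,\qquad j\in P'.\tag{6.1}$$

Let the matrices $Y_j$ attain $\Phi(P')$, and put $Z=\rho I+\sum_{j\in P'}Y_j$. The first-order optimality condition is

$$\operatorname{tr}(Z^{-1}\Gamma)\le\operatorname{tr}(Z^{-1}Y_j),\qquad\Gamma\in\operatorname{conv}\mathcal G_j.\tag{6.2}$$

Let the matrices $Y'_k$ attain $\Phi(P'\setminus\{j\})$. By concavity of $\log\det$ and (6.2),

$$\Phi(P'\setminus\{j\})-\Phi(P')\le\sum_{k\ne j}\operatorname{tr}\big(Z^{-1}(Y'_k-Y_k)\big)-\operatorname{tr}(Z^{-1}Y_j)\le-\operatorname{tr}(Z^{-1}Y_j).$$

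Combining this with (6.1) and (6.2) gives $\operatorname{tr}(Z^{-1}\Gamma)\le\alpha$. Hence

$$\Gamma\preceq\alpha Z\qquad\text{for all }j\in P',\ \Gamma\in\mathcal G_j.\tag{6.3}$$

Now let each $j\in P'$ independently choose a uniformly random group and, independently of that choice, a random $\Gamma_j\in\mathcal G_j$ with mean $(Y_j+\bar\Gamma_j)/2$. Put $\bar Z=Z+\sum_{j\in P'}\bar\Gamma_j$. For each group $G$, the matrix

$$X_G=\frac\rho{2q}I+\sum_{j\in G}\Gamma_j$$

has mean $\bar Z/(2q)$.

We use the matrix Chernoff inequality [Tro12, Theorem 1.1] in the following form. If independent positive semidefinite $H\times H$ matrices have norm at most $\nu$ and their means sum to $I$, then their sum has an eigenvalue below $1/2$ with probability at most $He^{-1/(8\nu)}$.

Multiply $X_G$ on both sides by $(\bar Z/(2q))^{-1/2}$, and split its deterministic term into sufficiently many equal parts. By (6.3), the inequality applies with $\nu=2q\alpha$. The probability that $X_G\succeq\bar Z/(4q)$ fails for some group is therefore at most

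$$qH\,e^{-1/(16q\alpha)}=(qH)^{-1}<1.$$

Fix an outcome for which it holds for every group, and set $Q=\bar Z/(8q)$. Part (c) is immediate, and part (a) follows from (6.3). Since $\rho I+\sum_{j\in G}\Gamma_j\succeq2Q$, part (a) gives part (b). ∎

## 7. Proof of Proposition 2.1

(a) The descent estimate follows [Tse91, Lemma 4.1]. Put $a=L\sqrt n$, so that $1/\gamma=4aB$. Let $s(t)=x(t+1)-x(t)$, with $s(t)=0$ for $t<0$, and let $E(t)=\sum_{\tau=t-B}^{t-1}\|s(\tau)\|^2$.

For $t\in T^i$, we have $\langle\nabla_if(x^i(t)),s_i(t)\rangle\le-\|s_i(t)\|^2/\gamma$ and $\|x(t)-x^i(t)\|^2\le BE(t)$. Since $\sum_i\|s_i(t)\|\le\sqrt n\,\|s(t)\|$, it follows that

$$f(x(t+1))-f(x(t))\le\Big(\frac L2-4aB\Big)\|s(t)\|^2+\frac a2\big(B\|s(t)\|^2+E(t)\big).$$

Define

$$\Psi(t)=f(x(t))-f^*+a\sum_{\tau=t-B}^{t-1}(\tau-t+B+1)\|s(\tau)\|^2.$$

Then

$$\Psi(t+1)\le\Psi(t)-2aB\|s(t)\|^2-\tfrac a2E(t).\tag{7.1}$$

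Let $\{t,\dots,t'-1\}$ be a sweep. Put $S=\sum_{\tau=t}^{t'-1}\|s(\tau)\|^2$ and $\Delta=\Psi(t)-\Psi(t')$. By (7.1), $\Delta\ge2aBS+aE(t)/2$.

Let $t_i$ be the time of the last update of processor $i$ in the sweep. By the optimality condition for projection, the vector $g$ with blocks

$$g_i=\nabla_if(x(t'))-\nabla_if(x^i(t_i))-s_i(t_i)/\gamma$$

is the sum of $\nabla f(x(t'))$ and a normal vector to $\mathcal X$ at $x(t')$. Since $\|x(t')-x^i(t_i)\|^2\le2B(E(t)+S)$, we obtain

$$\|g\|^2\le4a^2B(E(t)+S)+32a^2B^2S\le18aB\Delta.$$

Strong convexity now gives $f(x(t'))-f^*\le\|g\|^2/(2\mu)\le9\kappa B\sqrt n\,\Delta$. The remaining term of $\Psi(t')$ is at most $aB(E(t)+S)\le2B\Delta$. Hence $\Psi(t')\le11\kappa B\sqrt n\,\Delta$, which implies

$$\Psi(t')\le\Big(1-\frac1{12\kappa B\sqrt n}\Big)\Psi(t).$$

Since $\Psi$ is nonincreasing and $\Psi(0)=f(x(0))-f^*$, part (a) follows.

(b) We simulate the accelerated method of [AuT06], in the form given in [Tse10]. Starting from $v^0=z^0=x(0)$, with $\theta_k=2/(k+2)$, it sets

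$$y^k=(1-\theta_k)v^k+\theta_kz^k,\qquad z^{k+1}_i=\Big[z^k_i-\frac{\nabla_if(y^k)}{\theta_kL}\Big]_i^+,\qquad v^{k+1}=(1-\theta_k)v^k+\theta_kz^{k+1}.$$

For $k\ge1$ it satisfies $f(v^k)-f^*\le2L\|x(0)-x^*\|^2/(k+1)^2$, where $x^*$ is the minimizer. By strong convexity, $\bar k=\lceil3\sqrt\kappa\rceil$ steps halve the gap. All these points are feasible, and processor $i$ can compute its blocks from the values $\nabla_if(y^k)$.

Put $p_k=(2B^2)^k$. For $k<\bar k$, each processor writes its block of $y^k$ at its $p_k$-th update, keeps it until its $p_{k+1}$-th update, and records the observation made at its $2Bp_k$-th update.

The $p$-th update of any processor occurs between times $p-1$ and $pB-1$. The recorded observation therefore reads all blocks at times in $[Bp_k,\,p_{k+1}-1]$. At these times every processor holds its block of $y^k$, so the observation is exactly $\nabla_if(y^k)$. Each processor writes its block of $v^{\bar k}$ at its $p_{\bar k}$-th update and keeps it. All have done so by time $Bp_{\bar k}$. ∎
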